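# A SHORT PROOF OF THE EVERY-OTHER-STEP RESIDUAL BOUND FOR THE LANCZOS METHOD WITH SYMMETRIC NONSINGULAR MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lanczos method for a linear system with a real symmetric nonsingular, possibly indefinite, matrix $A$ is considered in exact arithmetic. Knizhnerman has shown that the smaller of the residual norms at steps $m-1$ and $m$ is at most $\sqrt2\,\beta_m\|A^{-1}\|$ times the MINRES residual norm at step $m-1$, where $\beta_m$ is the $m$th off-diagonal Lanczos coefficient. We derive this estimate in a few lines from the symmetry of $A^{-1}$ and the Cauchy–Schwarz inequality. The argument uses neither orthogonal polynomials nor a formula for the MINRES residual. It also gives a stronger bound, in terms of the distance from the solution to the Krylov subspace. Two examples show that neither the constant $\sqrt2$ nor the exponent of $\|A^{-1}\|$ can be lowered in general.

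**Key words.** Lanczos method, residual, MINRES, symmetric indefinite matrix, best approximation, upper and lower residual bounds

**AMS subject classifications.** 65F10

## 1. Introduction: the problem and its background

### 1.1. The problem

Let $A$ be a real symmetric nonsingular $n\times n$ matrix, let $b\in\mathbb R^n$ be nonzero, and put $u=A^{-1}b$. At step $j$, the Lanczos method looks for an approximant to $u$ in the Krylov subspace

$$\mathcal K^j=\operatorname{span}\{b,Ab,\dots,A^{j-1}b\}$$

whose residual is orthogonal to $\mathcal K^j$. For positive definite $A$ this is the Conjugate Gradient method [8]. For indefinite $A$ the approximant may be very poor at a given step, or may not exist.

Knizhnerman [10] proved that one of any two consecutive steps is nevertheless comparable with the Minimal Residual method (MINRES) [11]. The purpose of this note is to give a simpler proof of that theorem.

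### 1.2. Notation

Norms are Euclidean, the arithmetic is exact, and $\|b\|=1$. We fix $m$ with $2\le m\le n-1$ and assume, as in [10], that the Lanczos process does not terminate early. It then produces orthonormal vectors $q_1=b,q_2,\dots,q_{m+1}$ such that the columns of $Q_j=[q_1\ \cdots\ q_j]$ span $\mathcal K^j$ and

$$AQ_j=Q_jH_j+\beta_jq_{j+1}e_j^T,\qquad \beta_j>0,\qquad 1\le j\le m \tag{1.1}$$

(see [12, Chapter 13]). Here $e_j$ is the $j$th canonical unit vector, and $H_j=Q_j^TAQ_j$ is tridiagonal with off-diagonal entries $\beta_1,\dots,\beta_{j-1}$. Let

$$u_j=Q_jH_j^{-1}e_1,\qquad r_j=b-Au_j$$

be the Lanczos approximant and its residual, with the convention $\|r_j\|=+\infty$ for singular $H_j$. We also write

$$d=\frac1{\|A^{-1}\|},\qquad \|r_j^{\rm MR}\|=\min_{v\in\mathcal K^j}\|b-Av\|.$$

Two textbook formulas are all the preparation we need. If $H_j$ is nonsingular, multiplying (1.1) by $H_j^{-1}e_1$ gives

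$$r_j=-\beta_j\,(q_j^Tu_j)\,q_{j+1}. \tag{1.2}$$

Evaluating $q_j^Tu_j=e_j^TH_j^{-1}e_1$ by Cramer's rule, where the relevant minor is triangular with diagonal $\beta_1,\dots,\beta_{j-1}$, we get

$$\|r_j\|=\frac{\beta_1\cdots\beta_j}{|\det H_j|}\in(0,+\infty]. \tag{1.3}$$

By our convention, (1.3) also holds for singular $H_j$.

### 1.3. Related results without the symmetry assumption

For a general matrix, the two methods become FOM and GMRES [13], whose residual norms are linked by the identities of Brown [3] and of Cullum and Greenbaum [6]. Chen and Meurant [4] showed that the best FOM residual norm over steps $0,\dots,m$ is at most $\sqrt{m+1}$ times the GMRES residual norm at step $m$, and that this factor is sharp. Their estimate does not say which step is the good one. Bank and Chan [2] proved a best approximation result for a biconjugate gradient method that passes over nearly singular tridiagonal matrices by taking double steps.

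### 1.4. Earlier every-other-step results

An asymptotic every-other-step estimate for bounded self-adjoint operators was given in [9], and a finite-precision one in [7]. The non-asymptotic result that concerns us is [10, Theorem 2.1]:

$$\min(\|r_{m-1}\|,\|r_m\|)\le\frac{\sqrt2\,\beta_m}{d}\,\|r_{m-1}^{\rm MR}\|. \tag{1.4}$$

The proof in [10], the only one known to us, works with the orthonormal polynomials $p_k$ of the spectral measure of $(A,b)$. It expresses the Lanczos residual norms through the values $p_k(0)$ and computes the action of $A$ on the test vector $\sum_{k<m}p_k(0)q_{k+1}$. It then uses the extremal property of the Christoffel function to identify the norm of that vector with $1/\|r_{m-1}^{\rm MR}\|$.

The proof in Section 2 involves only the two Lanczos steps in question. It compares them with an arbitrary vector of $\mathcal K^{m-1}$, so nothing has to be known about MINRES beyond its definition. Section 3 shows that (1.4) is sharp.

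## 2. An upper residual bound

THEOREM 2.1. *Under the assumptions of Sections 1.1 and 1.2, every $v\in\mathcal K^{m-1}$ satisfies*

$$\min(\|r_{m-1}\|,\|r_m\|)\le\sqrt2\,\beta_m\,\|u-v\|. \tag{2.1}$$

*In particular, (1.4) holds.*

*Proof.* Suppose first that $H_{m-1}$ and $H_m$ are nonsingular. Since $A^{-1}r_j=u-u_j$ and $A^{-1}$ is symmetric,

$$r_{m-1}^T(u-u_m)=r_{m-1}^TA^{-1}r_m=r_m^T(u-u_{m-1}). \tag{2.2}$$

Both residuals are orthogonal to $\mathcal K^{m-1}$, which contains $u_{m-1}$ and $v$. Hence (2.2) can be rewritten as

$$r_{m-1}^Tu_m=(r_{m-1}-r_m)^T(u-v). \tag{2.3}$$

By (1.2), we have $r_{m-1}=\pm\|r_{m-1}\|q_m$, $\ |q_m^Tu_m|=\|r_m\|/\beta_m$, and $r_{m-1}\perp r_m$. The Cauchy–Schwarz inequality in (2.3) therefore gives

$$\frac{\|r_{m-1}\|\,\|r_m\|}{\beta_m}\le\sqrt2\,\max(\|r_{m-1}\|,\|r_m\|)\,\|u-v\|.$$

Dividing by the maximum, we obtain (2.1).

If $H_{m-1}$ or $H_m$ is singular, replace $A$ by $A+tI$. This preserves $q_j$ and $\beta_j$ and turns $H_j$ into $H_j+tI$, so the case just proved applies for all small $t\neq0$. As $t\to0$, both sides of (2.1) tend to their values at $t=0$: the left by (1.3), and the right because $A$ is nonsingular.

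Finally, $\|u-v\|\le\|b-Av\|/d$, and minimizing over $v$ gives (1.4). ∎

REMARK 2.2. Identity (2.3) is a form of a classical one. Since $r_j^Tu=(u-u_j)^TA(u-u_j)$, its right-hand side is the change in the error energy between steps $m-1$ and $m$. For positive definite $A$, (2.3) is the formula of Hestenes and Stiefel [8, Theorem 6:1] for this change, which is widely used for error estimation [14]. What we add is the observation that this identity, which does not need definiteness, yields the every-other-step bound after one application of the Cauchy–Schwarz inequality.

## 3. A lower residual bound

This section is not needed for the proof of (1.4). It concerns the question, raised in [10, Section 3], of how far that estimate can be improved.

The spectral measure of $(A,b)$ assigns to each eigenvalue the squared norm of the projection of $b$ onto its eigenspace. It is called even if it is invariant under $\lambda\mapsto-\lambda$. By [10, Theorem 3.2], $d$ in (1.4) cannot be replaced by a constant times $d^\epsilon$ with $\epsilon<1/2$, even for even measures. We extend this to all $\epsilon<1$. We keep $\|A\|$ between 1 and 2, so that the conclusion is not an effect of scaling.

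THEOREM 3.1. (a) *There is a pair $(A,b)$ with $n=3$ for which (1.4) is an equality at $m=2$.*

(b) *For any $m\ge2$, $c>0$, and $\epsilon<1$, there is a pair $(A,b)$ as in Section 1, with an even spectral measure and $1\le\|A\|\le2$, such that*

$$\min(\|r_{m-1}\|,\|r_m\|)>\frac{c\,\beta_m}{d^{\epsilon}}\,\|r_{m-1}^{\rm MR}\|. \tag{3.1}$$

*Proof.* In both parts $b=e_1$ and $A$ is tridiagonal with positive off-diagonal entries. Thus $q_j=e_j$, and $H_j$ is the leading $j\times j$ block of $A$.

(a) The matrix

$$A=\begin{bmatrix}1&1&0\\1&0&1\\0&1&1\end{bmatrix}$$

has eigenvalues $-1,1,2$, so $d=\beta_2=1$. By (1.3), $\|r_1\|=\|r_2\|=1$. Also, $\|r_1^{\rm MR}\|=\min_\tau\|e_1-\tau(e_1+e_2)\|=1/\sqrt2$. Both sides of (1.4) equal 1.

(b) Fix an even $n>m$, and let $0<\eta<1$. Let $A$ have zero diagonal and off-diagonal entries $\eta,1,\dots,1$. Then $\beta_m=1$ and $1\le\|A\|\le2$. The matrix $D=\operatorname{diag}(1,-1,1,-1,\dots)$ satisfies $DAD=-A$ and $Db=b$, so the spectrum is symmetric about zero and the measure is even.

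The recurrence $\det H_j=-\beta_{j-1}^2\det H_{j-2}$ shows that $|\det H_j|$ equals $0$ for odd $j$ and $\eta^2$ for even $j$, $2\le j\le n$. In particular, $A=H_n$ is nonsingular, and by (1.3) the left-hand side of (3.1) equals $1/\eta$.

Both $d$ and $-d$ are eigenvalues, and the others have modulus at most 2. Hence $\eta^2=|\det A|\le2^{n-2}d^2$. Moreover, $d\le\|Ae_1\|=\eta$ and $\|r_{m-1}^{\rm MR}\|\le1$. The right-hand side of (3.1) is therefore at most

$$c\,\frac{d^{1-\epsilon}}{d}\le c\,2^{n/2-1}\eta^{1-\epsilon}\cdot\frac1\eta,$$

which is less than $1/\eta$ for small $\eta$. ∎

## 4. Concluding remarks

REMARK 4.1. Theorem 2.1 holds, with the same proof, for a bounded self-adjoint operator with a bounded inverse in a Hilbert space, provided $\beta_1,\dots,\beta_m>0$. One reads $x^Ty$ as the inner product. In a complex space the terms of (2.2) are still real, because the residuals are real polynomials in $A$ applied to $b$. The operator version of (1.4) noted in [10, Remark 4.1] is thus covered as well.

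REMARK 4.2. Let $\kappa=\|A\|/d$ be the condition number. Since $\|u-u_j\|\le\|r_j\|/d$ and $\beta_m\le\|A\|$, inequality (2.1) gives

$$\min(\|u-u_{m-1}\|,\|u-u_m\|)\le\sqrt2\,\kappa\min_{v\in\mathcal K^{m-1}}\|u-v\|,$$

where an approximant that does not exist is omitted from the left-hand side. Starting from (1.4), the same reasoning gives only the factor $\sqrt2\,\kappa^2$. Comparisons with the best Euclidean approximation are studied for matrix functions in [1, 5].

REMARK 4.3. Formulas (1.2) and (1.3) remain true for the Arnoldi process. The symmetry of $A$ therefore enters the proof of Theorem 2.1 at a single point, the second equality in (2.2).
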